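# Which Policy Classes Can Be Learned Online? A Characterization of Agnostic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the policy classes for which agnostic PAC reinforcement learning (RL) is possible with polynomially many online episodes, answering the main open question of Jia, Li, Rakhlin, Sekhari and Srebro (2023). We introduce the *separation number*, a combinatorial parameter that measures how many disjoint deterministic environments can each tell apart many policies from one common list. A family of finite policy classes is learnable with polynomial sample complexity if and only if its spanning capacity and separation number are both polynomially bounded. No assumption is made on the state space or the dynamics. Moreover, one algorithm learns every such family. It only executes policies from the class, does not know either parameter, and runs in polynomial time given a planning oracle. The main difficulty is the lower bound, which must be built from the states and policies of an arbitrary given class.

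## 1 Introduction

In agnostic RL, a learner receives a policy class $\Pi$ and interacts with an unknown Markov decision process (MDP). It must return a policy that is nearly as good as the best member of $\Pi$. Nothing is assumed about the dynamics or the value functions, so any guarantee must come from the structure of $\Pi$.

Jia et al. (2023) showed that the *spanning capacity* $\mathfrak C(\Pi)$ determines learnability with a generative model. Online, they showed that it is necessary but insufficient, and that it becomes sufficient under an additional *sunflower* property. They left a characterization of online learnability open.

Li et al. (2026) later determined the worst-case online rate over all classes of a given capacity, up to constants in the exponent. They also showed that the sunflower property is unnecessary. However, two classes of polynomial capacity can behave very differently, and the following question remains:

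> *Which policy classes can be learned from polynomially many online episodes?*

Our contributions are as follows.

- **A characterization.** We define the separation number $\mathrm{Sep}_\alpha(\Pi)$. Polynomial online learnability holds exactly when $\mathfrak C(\Pi)$ and $\mathrm{Sep}_\alpha(\Pi)$ are polynomially bounded (Section 3).
- **A lower bound for every class.** Earlier online lower bounds design a policy class to suit a hard environment. We construct hard environments for any class with a large separation number, without adding states or changing policies (Section 4).
- **A universal oracle-efficient algorithm.** Whenever polynomial sample complexity is achievable, one fixed algorithm achieves it with polynomially many calls to a planning oracle (Section 5).

## 2 Setup and Motivation

### 2.1 RL Preliminaries

An MDP has finite disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, an initial distribution and a transition kernel $P$. Rewards are nonnegative and sum to at most $1$ on every trajectory.

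The class $\Pi\subseteq\mathcal A^{\mathcal S}$ is a finite set of deterministic policies. We write $V^\pi$ for the value of $\pi$ and $d^\pi(s)$ for its probability of visiting $s$. A *fragment* is a sequence $\sigma=(s_h,a_h,\dots,s_g,a_g)$. We write $\pi\rightsquigarrow\sigma$ if $\pi$ is consistent with it, that is, $\pi(s_l)=a_l$ for $h\le l\le g$.

The spanning capacity $\mathfrak C(\Pi)$ is the maximum, over deterministic MDPs and layers, of the number of state–action pairs in that layer reached by members of $\Pi$.

### 2.2 Agnostic PAC RL

An online learner observes complete episodes and may choose actions by any randomized, history-dependent rule. It is $(\varepsilon,\delta)$-PAC if its output satisfies
$$V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$$
with probability at least $1-\delta$. The output may also be randomized and history-dependent. Let $n_{\sf on}(\Pi;\varepsilon,\delta)$ be the least number of episodes with which some learner achieves this on all MDPs.

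Consider a family of classes, each with its own states, actions and horizon. Give each class a size parameter $\mathsf s\ge H+\log|\Pi|$. The default choice is equality, but one may also include quantities such as $|\mathcal A|$. The family is **tractable** if one polynomial in $\mathsf s$, $1/\varepsilon$ and $\log(1/\delta)$ bounds $n_{\sf on}$ for all its members.

We need two further notions.

- $\mathcal M^{\sf one}$ is the set of MDPs with deterministic rewards in $\{0,1\}$ whose dynamics are random at only one step. That step is either the initial draw or the transition out of one layer.
- A *planning oracle* returns an exactly optimal member of $\Pi$ in an explicitly given acyclic MDP with real rewards. The decision states of that MDP are labeled by elements of $\mathcal S$, with repeated labels allowed. The trajectory tree method of Kearns et al. (1999) ends by solving a problem of this kind.

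## 3 Separation Number

Spanning capacity counts states, so trajectories that merge are counted only once. Merging helps a learner that can return to the merging state and combine data there. If an MDP consists of many disjoint pieces, an online learner rarely sees the same piece twice. This suggests counting trajectories, but only when they can be realized in many disjoint places.

**Definition 1 (Patch).** A *patch* $G$ on a window of layers $[u,v]$ consists of nonempty sets $G_h\subseteq\mathcal S_h$ for $u\le h\le v$, with $|G_u|=1$, and successor maps $G_h\times\mathcal A\to G_{h+1}$ for $u\le h<v$. Starting from the state in $G_u$, each policy follows one trajectory $(s_u,a_u,\dots,s_v,a_v)$. Patches are *disjoint* if they share no state.

**Definition 2 (Separation number).** For $\alpha\in(0,1]$, let $\mathrm{Sep}_\alpha(\Pi)$ be the largest $N$ for which there exist

- policies $\pi_1,\dots,\pi_N\in\Pi$, with repetitions allowed, and
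- $N$ pairwise disjoint patches on a common window,

such that these policies follow at least $\alpha N$ distinct trajectories in every one of the patches.

We always have $1\le\mathrm{Sep}_\alpha(\Pi)\le|\Pi|/\alpha$. The following examples are verified in Appendix B.

| Policy class | Separation number |
|---|---|
| Tabular, with $S$ states | $\le S$ |
| Contextual bandit, with $A$ actions | $\le A/\alpha$ |
| $(K,D)$-sunflower (Jia et al., 2023) | $\le (K+D)/\alpha$ |
| Pairwise overlap $d$ (Li et al., 2026) | $O(H^3(d+1)/\alpha^2)$ |
| The hard class $\Pi^{(\ell)}$ of Jia et al., with accuracy parameter $2\alpha$ | $\Omega((2\alpha)^{-\ell})$ |

**Theorem 1 (Characterization).** For every family of finite policy classes, the following are equivalent.

1. The family is tractable.
2. The family is tractable when the MDP is promised to lie in $\mathcal M^{\sf one}$.
3. $\mathfrak C(\Pi)+\mathrm{Sep}_\alpha(\Pi)\le\mathrm{poly}(\mathsf s,1/\alpha)$ for all members $\Pi$ and all $\alpha\in(0,1]$.
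4. With probability at least $1-\delta$, the algorithm $\mathsf{SPLICE}$ of Section 5 estimates every $V^\pi$ within $\varepsilon/2$ and returns an $\varepsilon$-optimal member of $\Pi$, using $\mathrm{poly}(\mathsf s,1/\varepsilon,\log(1/\delta))$ episodes, oracle calls and operations.

The implications $4\Rightarrow1\Rightarrow2$ are immediate. Theorem 2 gives $2\Rightarrow3$, and Theorem 3 gives $3\Rightarrow4$.

## 4 Online RL: A Small Separation Number is Necessary

**Theorem 2 (Lower bound).** Let $\Pi$ be any class and let $B,c\ge1$. Suppose that for every $\varepsilon\in(0,1/4]$, some learner is $(\varepsilon,\varepsilon)$-PAC on $\mathcal M^{\sf one}$ with at most $(B/\varepsilon)^c$ episodes. Then, for every $\alpha\in(0,1]$,
$$\mathfrak C(\Pi)\le2(8B)^c,\qquad \mathrm{Sep}_\alpha(\Pi)\le\Big(\frac{32BH}{\alpha}\Big)^{210\,c^2\,64^c}.$$

**Proof sketch.** The full proof is in Appendix C. We send each episode to a random patch, so that the learner almost never sees a patch twice. We then want to favor a hidden policy without revealing its identity.

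In the construction of Jia et al., every state has a twin on which all policies act identically. The twin secretly records whether the learner has left the hidden policy's path. A general class has no twins. Once the learner rejoins that path, the MDP forgets the deviation. We overcome this with two constructions, and show that one of them always applies.

*Dispersed patches.* Suppose no sequence of states overlaps substantially with the trajectories of many policies. We choose $k$ layers and put randomly closed gates on them. The $k$ gates on the hidden policy's path satisfy a parity constraint, which doubles the probability that all are open. A learner that misses even one of these gates sees independent fair coins.

The chosen layers depend on the hidden policy and could reveal it. However, the learner observes only the first closed gate. We can therefore mix in environments that close an entire layer, so that the observed exit time is exactly uniform.

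*Aligned patches.* Otherwise, one sequence of states overlaps substantially with many trajectories. We weight overlap by the information carried by each action. A Kraft-type inequality then shows that these policies have many different action patterns on that one sequence. We pair it with an arbitrary disjoint sequence and build a combination lock that switches randomly between the two. The lock tests a random half of the pattern, and one of the two halves is usually hard to guess.

## 5 Oracle-Efficient Learning of Every Tractable Class

**Theorem 3 (Upper bound).** Let $\varepsilon,\delta\in(0,1)$, write $\mathfrak C=\mathfrak C(\Pi)$, and set
$$\alpha=\frac{\varepsilon}{24(H+1)^2\mathfrak C},\qquad N=\mathrm{Sep}_\alpha(\Pi)+\lceil1/\alpha\rceil .$$
On every MDP, with probability at least $1-\delta$, $\mathsf{SPLICE}$ stops after $O(H^5\mathfrak C^2N^3/\varepsilon^2)$ oracle calls and
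$$\widetilde O\Big(\frac{H^{14}\mathfrak C^4N^6}{\varepsilon^6}\log\frac{2|\Pi|}{\delta}\Big)\quad\text{episodes}.$$
Its estimates then satisfy $|\widehat V^\pi-V^\pi|\le\varepsilon/2$ for all $\pi\in\Pi$, and its output is $\varepsilon$-optimal. Its remaining computation is polynomial in the number of episodes.

We have not optimized the exponents. The proof is in Appendix D.

### 5.1 Algorithm and Proof Ideas

The algorithm follows the plan of Segment Cover (Li et al., 2026). It repeatedly runs the policy whose trajectories are hardest to assemble from existing data. It differs in allowing a cut at any state, so it needs no boundary set and no bound on the capacity.

Add a start state $s_0$ in layer $0$. Its single action draws the initial state and pays zero. Also add a terminal state $s_{H+1}$.

**Algorithm $\mathsf{SPLICE}$.** Set $\eta=\varepsilon/12$ and choose any $\pi_1\in\Pi$. In round $t=1,2,\dots$, let
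$$L=\big\lceil c_0H^3\eta^{-2}\log\big(2tH|\Pi|/(\eta\delta)\big)\big\rceil$$
for a large absolute constant $c_0$, and do the following.

1. **Collect.** For each $h\in\{0,\dots,H\}$, form a fresh *batch $h$* by running each of $\pi_1,\dots,\pi_t$ for $2L$ episodes.
2. **Count.** For a fragment $\sigma$ starting at $s\in\mathcal S_h$, let $\mathrm{ct}(\sigma)$ count the episodes of batch $h$ that visit $s$ and whose policy is consistent with $\sigma$. These episodes need not traverse $\sigma$. Call $\sigma$ *known* if $\mathrm{ct}(\sigma)\ge L$. Call it *basic* if it is known and no proper nonempty suffix is known.
3. **Build a graph.** For each episode $\tau$ of batch $h$ and each $g\ge h$ with $\tau_{h:g}$ basic, add an edge $e$ from $s_h$ to $s'_e=s_{g+1}$. Give it label $\sigma_e=\tau_{h:g}$ and reward $r_e=r_g$. Define
$$\widehat U^\pi(s)=\sum_{e\text{ leaving }s}\frac{\mathbf 1\{\pi\rightsquigarrow\sigma_e\}}{\mathrm{ct}(\sigma_e)}\big(r_e+\widehat U^\pi(s'_e)\big).\tag{1}$$
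Let $\widehat V^\pi=\widehat U^\pi(s_0)$. Let $\hat p^\pi$ be the same quantity with $r_e$ replaced by $\mathbf 1\{g=H\}$.
4. **Plan.** Use the oracle to find $\pi_{t+1}\in\arg\min_\pi\hat p^\pi$. If $\hat p^{\pi_{t+1}}\ge1-4\eta$, stop and return a maximizer of $\widehat V^\pi$.

The number $\hat p^\pi$ estimates the probability that a trajectory of $\pi$ can be assembled from known fragments. A large minimum therefore certifies all the value estimates.

To bound the number of rounds, we cut trajectories at frequently visited states. Spanning capacity limits the number of these states. If many policies each contributed new pieces between them, random transition tables would yield many disjoint patches that separate those policies. The separation number rules this out.

## 6 Conclusion and Discussion

Theorem 1 shows that online agnostic RL has exactly two obstructions: too many reachable states in one environment, and too many distinguishable trajectories in many disjoint environments. A generative model removes the second. Exploring with policies outside $\Pi$, or returning such a policy, never makes an intractable family tractable.

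Several questions remain.

- *The degree of the polynomial.* Theorem 2 turns a learning bound of degree $c$ into a separation bound of degree $2^{O(c)}$. Our result therefore decides whether the sample complexity is polynomial, but does not determine it up to a fixed power. We do not know whether this loss is necessary.
- *Weaker oracles.* Our reduction uses exact planning. We do not know whether additive approximations suffice.
- *Realizability.* In the parity construction, $\Pi$ need not contain an optimal policy. The characterization might change under that promise.

## Appendix A. Detailed Comparison to Related Works

**Agnostic online RL.** The closest works are Jia et al. (2023) and Li et al. (2026). Both give sufficient conditions, together with lower bounds for specially constructed classes. Neither gives a necessary condition for a general class beyond spanning capacity. Krishnamurthy et al. (2025) study stronger forms of access to the environment.

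**Lower-bound techniques.** The lock in Lemma 4 adapts the contextual combination lock of Sekhari et al. (2021) and Jia et al. (2023). Preventing revisits through many disjoint locks also comes from the latter. The fact that parity hides the probability of a conjunction from all proper marginals is classical; see Linial and Nisan (1990) for the general phenomenon. The new ingredients are the gate construction, the masking of its policy-dependent layers, and the weighted overlap that makes the two cases exhaustive.

**Upper-bound techniques.** Cutting at frequently visited states comes from the algorithm POPLER of Jia et al. From Li et al. we take the rule of running the least covered policy. We also take their observation that the new segments of a greedy list are distinct under a common transition table. Such tables go back to Kearns et al. (1999). Our weights are those of multiple importance sampling (Veach and Guibas, 1995), and known fragments extend the known states of Brafman and Tennenholtz (2002). Wang et al. (2020) assemble trajectories from stored transitions in tabular MDPs.

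**Decision-Estimation Coefficient.** The general upper bounds of Foster et al. (2021) involve an estimation complexity for the model class, which here grows with the number of states. Passing to the convex hull avoids that term, but it discards the Markov structure that makes even tabular classes learnable.

## Appendix B. Examples of Policy Classes

Fix $N$ policies and $N$ patches as in Definition 2.

**Tabular classes and contextual bandits.** Disjointness gives $N\le S$. If $H=1$, a patch has at most $A$ trajectories, so $\alpha N\le A$.

**Sunflowers.** A $(K,D)$-sunflower has at most $K$ core policies and, for each $\pi$, a set $\mathcal S_\pi$ of at most $D$ states. Every fragment consistent with $\pi$ that avoids $\mathcal S_\pi$ is consistent with a core policy. By averaging, some patch meets at most $D$ of the sets $\mathcal S_{\pi_i}$. In that patch, all other listed policies follow core trajectories. Hence $\alpha N\le K+D$.

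**Pairwise overlap.** Here any two distinct policies both deviate from a reference policy on at most $d$ states per layer. In each patch, first deviations occur on the reference trajectory. So at least $r=\lceil(\alpha N-1)/H\rceil$ distinct listed policies deviate at one common state. Counting pairs gives $N\binom r2\le\binom N2Hd$. Thus $\alpha N\le1+H+H\sqrt{NHd}$.

**The class $\Pi^{(\ell)}$.** With accuracy parameter $2\al$, where $\al=\alpha$, this class has $N=(2\alpha)^{-\ell}/6$ policies and more than $N$ disjoint chains of states. By construction, at least $\alpha N$ policies have distinct action strings on each chain (Jia et al., 2023, Appendix E). Each chain is a patch.

## Appendix C. Proofs for Section 4

Throughout this appendix we assume the hypothesis of Theorem 2. Note that an $(\varepsilon,\varepsilon)$-PAC learner has expected suboptimality at most $2\varepsilon$.

### C.1 Reduction to One Episode

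Fix a window $[u,v]$ and an *idle track* $o_1,\dots,o_H$ with $o_h\in\mathcal S_h$. Fix $m$ *sites*, meaning pairwise disjoint sets of states in the window that avoid the idle track.

A *table* for a site specifies:

- an entry state of the site in layer $u$;
- for each state and action before layer $v$, a successor in the site or on the idle track;
- rewards in $\{0,1\}$ at layer $v$.

One table per site defines an MDP in $\mathcal M^{\sf one}$. The episode follows the idle track before layer $u$, then moves to the entry state of a uniformly random site. All unspecified transitions lead to the idle track, and all unspecified rewards are zero.

An *ensemble* $Q$ gives a distribution over tables for each site. A *strategy* $q$ is a deterministic history-dependent rule for one episode. Let $Q[q]$ be the law of an episode under $q$ when the site and its table are drawn afresh.

Fix $\pi_1,\dots,\pi_N\in\Pi$. We say that ensembles $Q_0,\dots,Q_N$ have **gap** $\Delta>0$ and **leak** $\lambda$ if:

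1. all strategies have the same expected return $V_0$ under $Q_0$;
2. the expected return of $\pi_i$ under $Q_i$, averaged over $i\in[N]$, is at least $V_0+\Delta$;
3. $\frac1N\sum_{i=1}^N\mathrm{TV}(Q_i[q],Q_0[q])\le\lambda$ for every strategy $q$.

It suffices to check these conditions separately on each site.

**Lemma 1.** Ensembles on $m$ sites with gap $\Delta$ and leak $\lambda$ satisfy
$$\lambda+\frac1m\ge\Big(\frac{\Delta}{8B}\Big)^{3c}.$$

**Proof.** Take the learner for $\varepsilon=\Delta/4$ and pad it to use exactly $n$ episodes, where $n+1\le(8B/\Delta)^c$. Draw $i$ uniformly, and draw an MDP $M$ by sampling one table per site independently from $Q_i$. Then
$$\mathbb E\max_\pi V_M^\pi\ge V_0+\Delta .$$

Let the learner play its output in an extra episode, whose expected return is $\mathbb EV_M^{\hat\pi}$. Compare this experiment with one that draws a fresh table from $Q_i$ in each of the $n+1$ episodes. They can be coupled to agree unless a site repeats, which has probability at most $(n+1)^2/m$.

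Next compare fresh draws from $Q_i$ with fresh draws from $Q_0$. Fix all of the learner's random bits, so that its strategy $q_t$ is a function of the earlier episodes. Coupling the two runs until their first disagreement bounds their total variation distance by
$$\sum_{t=1}^{n+1}\mathbb E_0\,\mathrm{TV}(Q_i[q_t],Q_0[q_t]).$$
The law of $q_t$ under $Q_0$ does not depend on $i$. The average of this sum over $i$ is therefore at most $(n+1)\lambda$. Hence
$$\mathbb EV_M^{\hat\pi}\le V_0+(n+1)^2(\lambda+1/m).$$
Expected suboptimality is at most $\Delta/2$, so $\lambda+1/m\ge(\Delta/2)(\Delta/8B)^{2c}\ge(\Delta/8B)^{3c}$. ∎

### C.2 Information-Weighted Overlap

Let $\pi_1,\dots,\pi_N$ and $N$ patches witness $N=\mathrm{Sep}_\alpha(\Pi)$. We may assume $N\ge4$ and $\alpha N>1$, since otherwise the claimed bound holds.

Fix one of the patches, $G$. Choose $I\subseteq[N]$ of size $K=\lceil\alpha N\rceil\ge2$ such that the trajectories $\tau_i$ of the policies $\pi_i$, $i\in I$, are distinct. Write $s_h(i)$ for the state of $\tau_i$ in layer $h$.

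Let $K_h(i)$ count the indices in $I$ whose trajectories agree with $\tau_i$ through the action at layer $h$. Then $K_{u-1}(i)=K$ and $K_v(i)=1$. Consequently,
$$w_i(h)=\frac{\log\big(K_{h-1}(i)/K_h(i)\big)}{\log K}$$
is a probability distribution on $[u,v]$.

A *chain* is any sequence $z=(z_u,\dots,z_v)$ with $z_h\in G_h$. Define its *overlap* with $i$, and the *pattern* of $i$ on it, by
$$X_i(z)=\sum_h w_i(h)\mathbf 1\{z_h=s_h(i)\},\qquad \pi_i(z)=(\pi_i(z_h))_{h=u}^v .$$

**Lemma 2.** For every chain $z$, pattern $y$ and $\theta\in(0,1)$, at most $K^{1-\theta}$ indices $i\in I$ satisfy both $X_i(z)\ge\theta$ and $\pi_i(z)=y$.

**Proof.** Consider the following random walk in $G$. At $z_h$ it plays $y_h$. At any other state, it chooses uniformly among the trajectories $\tau_j$, $j\in I$, that agree with the walk so far, and copies that trajectory's next action. If there are none, it acts arbitrarily.

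If $\pi_i(z)=y$, the walk equals $\tau_i$ with probability
$$\prod_{h:\,s_h(i)\ne z_h}\frac{K_h(i)}{K_{h-1}(i)}=K^{X_i(z)-1}.$$
These events are disjoint for different $i$. Each index counted in the lemma contributes probability at least $K^{\theta-1}$. ∎

Fix $\theta,\beta\in(0,1)$. Call $G$ **aligned** if some chain $z$ has $X_i(z)\ge\theta$ for more than $\beta N$ indices $i\in I$. Otherwise call it **dispersed**.

Let $m=\lfloor N/4\rfloor\ge N/8$, and choose $m$ patches of the same type. Since $2m+1\le N$, we can assign each of them a distinct spare patch. We can also route the idle track through one further patch.

### C.3 Dispersed Patches

**Lemma 3.** If the chosen patches are dispersed, then for every integer $k\ge1$ there are ensembles on $m$ sites with gap $\alpha2^{-k}/(2H)$ and leak $\theta^k+\beta$.

**Proof.** Each chosen patch $G$ is a site. We describe a table by declaring some of its states *closed*. The episode enters at the state in $G_u$ and follows the successor maps of $G$. Every action at a closed state pays zero and leads to the idle track. Every action at an open state of layer $v$ pays one.

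The *exit time* is the layer of the first closed state visited, or $\infty$ if there is none. It lies in $\Xi=\{u,\dots,v,\infty\}$, a set of size $\ell\le2H$. For a fixed strategy, the exit time determines the entire episode.

*The reference ensemble.* The *wall* at $\xi\in\Xi$ closes all states of layer $\xi$, and closes nothing if $\xi=\infty$. Let $Q_0$ choose a uniformly random wall. Every strategy then has expected return $V_0=1/\ell$.

*The alternatives.* For $i\notin I$, let $Q_i=Q_0$ on this site. For $i\in I$, draw $k$ independent layers from $w_i$. Let $T=\{h_1<\dots<h_r\}$ be the set of layers drawn, so $1\le r\le k$. Define a distribution $p_T$ on $\Xi$ by
$$p_T(h_j)=2^{-j}\quad(1\le j\le r),\qquad p_T(\infty)=2^{-r},$$
with zero mass elsewhere. Given $T$, choose a table as follows.

- For each $\xi\in\Xi$, use the wall at $\xi$ with probability $(1-p_T(\xi))/\ell$.
- With the remaining probability $1/\ell$, use *parity gates*. Draw $b\in\{0,1\}^T$ uniformly among vectors of even weight, and independently draw a uniform $b'\in\{0,1\}^T$. For $h\in T$, close $s_h(i)$ if $b_h=1$, and close all other states of $G_h$ if $b'_h=1$. All remaining states are open.

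*The leak.* Fix a strategy, and let $z$ be the chain it follows when nothing is closed. Suppose $z_h\ne s_h(i)$ for some $h\in T$. The gates on $z$ then use a proper subset of the coordinates of $b$, together with coordinates of $b'$. They are therefore independent fair bits, and the exit time under parity gates has law $p_T$.

Given such a $T$, each exit time $\xi$ has total probability
$$\frac{1-p_T(\xi)}{\ell}+\frac{p_T(\xi)}{\ell}=\frac1\ell,$$
exactly as under $Q_0$. The remaining event, that $z_h=s_h(i)$ for all $h\in T$, has probability $X_i(z)^k$. Since $G$ is dispersed, the leak is at most
$$\frac1N\sum_{i\in I}X_i(z)^k\le\theta^k+\beta .$$

*The gap.* Policy $\pi_i$ passes the parity gates exactly when $b=0$, which has probability $2^{1-r}$. Given $T$, its expected return is
$$\frac{1-2^{-r}}{\ell}+\frac{2^{1-r}}{\ell}=V_0+\frac{2^{-r}}{\ell}\ge V_0+\frac{2^{-k}}{2H}.$$
Averaging over $i$ and using $|I|\ge\alpha N$ completes the proof. ∎

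### C.4 Aligned Patches

**Lemma 4.** If the chosen patches are aligned, there are ensembles on $m$ sites with gap $\beta/4$ and leak $\lambda=\sqrt{2N^{-\theta}/\beta}$.

**Proof.** For a chosen patch, let $z$ witness alignment and put $I'=\{i\in I:X_i(z)\ge\theta\}$. Thus $|I'|>\beta N$. Let $z'$ be any chain in its spare patch. The site consists of $z$ and $z'$. We assume nothing about how the policies act on $z'$.

For $J\subseteq[u,v]$, define the *good* state of layer $h$ to be $z_h$ if $h\in J$ and $z'_h$ otherwise. The other state is *bad*. Say that $J$ *hides* $i\in I'$ if at most $\lambda N$ indices $j\in I'$ satisfy $\pi_j(z)|_J=\pi_i(z)|_J$.

*The ensembles.* Under $Q_0$, draw $J$ uniformly, follow the good states regardless of the actions, and pay nothing. For $i\notin I'$, let $Q_i=Q_0$ on this site.

For $i\in I'$, draw $J$ uniformly and enter at the good state. From a good state, the action of $\pi_i$ leads to the next good state. Every other state–action pair leads to the next bad state. At layer $v$, pay one exactly when the state is good, the action is that of $\pi_i$, and $J$ hides $i$.

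*The leak.* Fix a strategy. Whether it is at the good or the bad state in layer $h$ is determined by $J\cap[u,h-1]$, and $\mathbf 1\{h\in J\}$ is an independent fair bit. Its sequence of choices between $z$ and $z'$ is therefore uniform, under both $Q_i$ and $Q_0$. The two episodes can be coupled to agree unless the reward is one.

For fixed $J$, the strategy plays one fixed action string when shown the good states. Every $i$ for which it earns a reward agrees with that string on $J$ and is hidden by $J$. There are at most $\lambda N$ such indices. The leak is thus at most $\lambda$.

*The gap.* Policy $\pi_i$ earns one exactly when $J$ hides $i$. Fix $J$ and its complement $J^c$ in $[u,v]$. On each of these sets, at most $1/\lambda$ restricted patterns are shared by more than $\lambda N$ indices.

The indices hidden by neither set therefore have at most $\lambda^{-2}$ full patterns. By Lemma 2, their number is at most
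$$\lambda^{-2}N^{1-\theta}=\beta N/2 .$$
So at least $\beta N/2$ indices are hidden by $J$ or by $J^c$. These two sets have the same distribution, so $J$ hides at least $\beta N/4$ indices in expectation. ∎

### C.5 Proof of Theorem 2

**Separation number.** Choose
$$k=\Big\lceil\log_2\frac{16BH}{\alpha}\Big\rceil\ge4,\qquad\theta=2^{-6c-1},\qquad\beta=\theta^k .$$

In the dispersed case, Lemma 3 gives leak $2\beta$ and a gap with $\Delta/(8B)\ge2^{-2k}$. Lemma 1 yields
$$2\beta+1/m\ge2^{-6ck}=2^k\beta\ge16\beta .$$
Hence $N\le8m\le1/\beta$.

In the aligned case, Lemma 4 gives $\Delta/(8B)=\beta/(32B)\ge\beta^2$. Lemma 1 yields
$$\sqrt{2N^{-\theta}/\beta}+1/m\ge\beta^{6c}.$$
One of the two terms is at least $\beta^{6c}/2$. So either $N\le16\beta^{-6c}$ or $N^\theta\le8\beta^{-12c-1}$.

In every case, $N\le\beta^{-15c/\theta}$. Since $1/\beta\le(32BH/\alpha)^{7c}$ and $1/\theta=2\cdot64^c$, the bound on $\mathrm{Sep}_\alpha(\Pi)$ follows.

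**Spanning capacity.** This part is the argument of Jia et al. Take a deterministic MDP and a layer witnessing $\mathfrak C(\Pi)$. Put reward one on a uniformly random pair among those reached by $\Pi$ in that layer.

Run the learner for $\varepsilon=1/4$, followed by one episode of its output. Until the rewarding pair is visited, this run agrees with the run under zero rewards. So its $n+1\le(8B)^c$ episodes find that pair with probability at most $(n+1)/\mathfrak C(\Pi)$. The output must have expected value at least $1/2$, and hence $\mathfrak C(\Pi)\le2(8B)^c$. ∎

## Appendix D. Proofs for Section 5

Fix the MDP, and let $\eta,\alpha,N$ be as in Section 5. The *weight* of a fragment $\sigma=(s_h,a_h,\dots,s_g,a_g)$ is
$$P(\sigma)=\prod_{l=h}^{g-1}P(s_{l+1}\mid s_l,a_l).$$
Policy $\pi$ traverses $\sigma$ with probability $d^\pi(s_h)\mathbf 1\{\pi\rightsquigarrow\sigma\}P(\sigma)$.

### D.1 A Covering Set of Fragments

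**Lemma 5.** There is a set $\Sigma$ of fragments, of total weight $\Gamma=O(H^5\mathfrak C^2N^3/\eta)$, such that the trajectory of every $\pi\in\Pi$ is a concatenation of members of $\Sigma$ with probability at least $1-\eta$.

**Proof.** Draw a deterministic MDP $\omega$ by sampling one successor independently for each state–action pair. The path of any policy in $\omega$ has the law of its true trajectory. In each layer, $\Pi$ reaches at most $\mathfrak C$ pairs in $\omega$. In particular, $\sum_{s\in\mathcal S_h}\max_\pi d^\pi(s)\le\mathfrak C$.

Set
$$p=\frac{\eta}{2(H+1)^2}=\alpha\mathfrak C,\qquad\gamma=\frac{p}{H\mathfrak CN^2},\qquad Z=\{s:\max_\pi d^\pi(s)\ge\gamma\},$$
where $s$ ranges over layers $0,\dots,H$. Then $s_0\in Z$ and $|Z|\le1+H\mathfrak C/\gamma$. Cut each trajectory just before every visit to $Z$, and call the pieces *segments*.

Choose policies $\rho_1,\rho_2,\ldots\in\Pi$ greedily. A segment of $\rho_i$ is *new* if it is consistent with no earlier $\rho_j$. Continue as long as some policy would have a new segment with probability greater than $\eta$. We claim that fewer than $N$ policies are chosen.

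Suppose instead that we obtain $\rho_1,\dots,\rho_N$. Let $Y_{hg}$ count the indices whose path in $\omega$ has a new segment on layers $[h,g]$. Since $\sum_{h\le g}\mathbb EY_{hg}>\eta N$, some fixed pair $h\le g$ has $\mathbb EY_{hg}\ge2pN$. Because $Y_{hg}\le N$,
$$\Pr[Y_{hg}\ge pN]\ge p.\tag{2}$$

Consider an $\omega$ in this event. New segments of different indices are distinct, because the later one is inconsistent with the earlier policy. At least $pN/\mathfrak C=\alpha N>1$ of them share their first state–action pair. This forces $g>h$.

Delete that common pair. What remains is at least $\alpha N$ distinct trajectories on $[h+1,g]$, all starting at the same state and all avoiding $Z$. Keep their states and the transitions they use, and redirect every other transition to a kept state of the next layer. The result is a patch with at most $H\mathfrak C$ states, in which $\rho_1,\dots,\rho_N$ follow at least $\alpha N$ distinct trajectories.

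Now suppose we have found fewer than $N$ such patches. Their states lie outside $Z$. In a fresh $\omega$, some $\rho_i$ visits one of those states with probability at most
$$N(N-1)H\mathfrak C\gamma<p .$$
By (2), some $\omega$ yields another patch disjoint from all the previous ones. We thus obtain $N$ disjoint patches, contradicting $N>\mathrm{Sep}_\alpha(\Pi)$. This proves the claim.

Let $\Sigma$ consist of all fragments that start in $Z$ and are consistent with a chosen policy. The covering property holds because the greedy process stopped. For a fixed start, policy and final layer, the weights sum to one. Hence $\Gamma\le|Z|N(H+1)$, which gives the stated bound. ∎

### D.2 Accuracy of the Estimates

Fix round $t$ and condition on the earlier rounds. Call a fragment *assembled* if it is a concatenation of known fragments. The empty fragment also counts as assembled. For $s\in\mathcal S_h$, define
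$$U^\pi(s)=\mathbb E^\pi\Big[\sum_{g=h}^H r_g\mathbf 1\{\tau_{h:g}\text{ is assembled}\}\,\Big|\,s_h=s\Big],$$
where the expectation is over a fresh trajectory. Let $p^\pi$ be the probability that the whole trajectory of $\pi$ is assembled.

For $\sigma$ starting at $s$, put
$$\mu_t(\sigma)=\sum_{i\le t}d^{\pi_i}(s)\mathbf 1\{\pi_i\rightsquigarrow\sigma\}.$$
Call $\sigma$ *missed* if $\mu_t(\sigma)\ge1$ but $\sigma$ is not known.

**Lemma 6.** With probability at least $1-\delta/(2t^2)$, the following hold for all $\pi\in\Pi$.

(a) $|\widehat V^\pi-U^\pi(s_0)|\le\eta$ and $|\hat p^\pi-p^\pi|\le\eta$.

(b) A trajectory of $\pi$ contains a missed fragment with probability at most $\eta$.

**Proof.** *Unique factorization.* Every nonempty prefix of a known fragment is known. Hence prefixes of assembled fragments are assembled.

Repeatedly removing the shortest known suffix splits an assembled fragment into basic ones. This factorization is unique, because no basic fragment is a proper suffix of another. Splitting off its first factor and applying the Markov property gives
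$$U^\pi(s)=\sum_{g=h}^H\mathbb E^\pi\Big[\mathbf 1\{\tau_{h:g}\text{ is basic}\}\big(r_g+U^\pi(s_{g+1})\big)\,\Big|\,s_h=s\Big].\tag{3}$$

We apply the rest of the argument to $H+2$ reward functions: the true one and, for each $j\in\{0,\dots,H\}$, the function $r_g=\mathbf 1\{g=j\}$. For each of them, $0\le U^\pi\le1$ on reachable states.

*Error at one state.* For every $h$, condition on the layer-$h$ state of each episode in batch $h$. This fixes all counts, and hence fixes $U^\pi$. The continuations of the episodes remain independent. Define
$$\mathrm{err}^\pi(s)=\sum_{e\text{ leaving }s}\frac{\mathbf 1\{\pi\rightsquigarrow\sigma_e\}}{\mathrm{ct}(\sigma_e)}\big(r_e+U^\pi(s'_e)\big)-U^\pi(s).$$

For a basic $\sigma$ starting at $s$, exactly $\mathrm{ct}(\sigma)$ episodes are at $s$ with a consistent policy. Each traverses $\sigma$ with probability $P(\sigma)$, and no other episode does. By (3), the sum above has mean $U^\pi(s)\le1$.

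Each episode contributes an independent amount in $[0,b]$, where $b=2(H+1)/L$. The total variance is therefore at most $b$. With $\zeta=\eta/(2(H+1))$, Bernstein's inequality gives
$$\Pr\big[|\mathrm{err}^\pi(s)|>\zeta\big]\le2\exp\Big(-\frac{\eta^2L}{24(H+1)^3}\Big).$$

If batch $h$ does not visit $s\in\mathcal S_h$, then $U^\pi(s)=\mathrm{err}^\pi(s)=0$. So we need a union bound over only $2Lt(H+1)$ states, $|\Pi|$ policies and $H+2$ reward functions. For large enough $c_0$, all errors are at most $\zeta$ in absolute value, except with probability $\delta/(4t^2)$.

*Propagation.* Let $f(s)$ be the total weight of the graph's paths from $s_0$ to $s$ that are consistent with $\pi$. Here the weight of a path is the product of $1/\mathrm{ct}(\sigma_e)$ over its edges. Unrolling (1) gives
$$\widehat U^\pi(s_0)-U^\pi(s_0)=\sum_{h=0}^H\sum_{s\in\mathcal S_h}f(s)\,\mathrm{err}^\pi(s).\tag{4}$$

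Let $F_h=\sum_{s\in\mathcal S_h}f(s)$, so that $F_0=1$. For $h\ge1$, $F_h$ equals $\widehat U^\pi(s_0)$ under the reward $\mathbf 1\{g=h-1\}$. The errors for that reward vanish from layer $h$ onward. Thus (4) implies
$$F_h\le1+\zeta\sum_{g<h}F_g,$$
and $F_h\le2$ by induction. For all our reward functions, (4) is now at most $2\zeta(H+1)=\eta$ in absolute value. This proves (a).

*Missed fragments.* Remove the conditioning on the batches. The count $\mathrm{ct}(\sigma)$ is a sum of independent indicators with mean $2L\mu_t(\sigma)$. By the Chernoff bound, any fixed fragment is missed with probability at most $e^{-L/4}$.

A trajectory contains at most $(H+1)^2$ fragments. By Markov's inequality and a union bound, (b) fails with probability at most
$$|\Pi|(H+1)^2e^{-L/4}/\eta\le\delta/(4t^2).\qquad∎$$

### D.3 Proof of Theorem 3

With probability at least $1-\delta$, the conclusions of Lemma 6 hold in every round. We work on this event.

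**Correctness.** At termination, $p^\pi\ge1-5\eta$ for every $\pi$. If a trajectory is assembled, so are all its prefixes. Therefore
$$0\le V^\pi-U^\pi(s_0)\le1-p^\pi\le5\eta .$$
It follows that $|\widehat V^\pi-V^\pi|\le6\eta=\varepsilon/2$, so the output is $\varepsilon$-optimal.

**Number of rounds.** Suppose round $t$ does not terminate. Then the trajectory of $\pi_{t+1}$ fails to be assembled with probability greater than $3\eta$.

By Lemmas 5 and 6(b), with probability greater than $\eta$ it also is a concatenation of members of $\Sigma$ and contains no missed fragment. Such a trajectory contains some $\sigma\in\Sigma$ with $\mu_t(\sigma)<1$. Hence
$$\eta<\sum_{\sigma\in\Sigma}P(\sigma)\big(\mu_{t+1}(\sigma)-\mu_t(\sigma)\big)\mathbf 1\{\mu_t(\sigma)<1\}.$$

Each increment of $\mu_t(\sigma)$ lies in $[0,1]$. So the increments made while $\mu_t(\sigma)<1$ sum to at most $2$. Summing over rounds bounds their number by
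$$T\le1+2\Gamma/\eta=O(H^5\mathfrak C^2N^3/\varepsilon^2).$$
Round $t$ uses $2Lt(H+1)$ episodes, which gives the stated total.

**Computation.** Counts are needed only for observed fragments and their suffixes. They can be computed by evaluating the listed policies on the observed states.

It remains to express (1) as a planning problem. Let $\Lambda$ be one plus the number of edges. Define an MDP as follows.

- At each vertex, choose an outgoing edge $e$ covering layers $[h,g]$ with probability $\Lambda^{-(g-h+1)}/\mathrm{ct}(\sigma_e)$. Terminate with the remaining probability.
- Traverse labeled copies of the states of $\sigma_e$, terminating if the chosen action disagrees with $\sigma_e$.
- On completing the edge, pay $\Lambda^{g+1}r_e$ and move to $s'_e$.

Along every path from $s_0$, the powers of $\Lambda$ cancel. The value of $\pi$ in this MDP is therefore $\widehat U^\pi(s_0)$. The MDP has polynomial size, and negating its rewards turns minimization into maximization. Each optimization in Step 4 is thus a single oracle call. ∎
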